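# Truthfulness Costs a Logarithm: The Isotonic Mechanism Is Rate-Optimal Among All Truthful Ranking Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isotonic Mechanism asks an author to rank her $n$ submissions and projects the review scores onto that ranking. Su (2026) proved that it is truthful for convex utilities and that no truthful projection mechanism elicits finer information. We strengthen this optimality theorem by allowing an arbitrary randomized estimator in place of the projection and by comparing mechanisms in estimation error. Suppose the submissions have at most $k$ quality levels, with $4\le k\le n^{1/2-\delta}$, and the noise is Gaussian with variance $\sigma^2$. We prove that every truthful ranking mechanism has worst-case squared error of order at least $\sigma^2k\log n$, which the Isotonic Mechanism attains. Without incentive constraints, the optimal order is $\sigma^2k\log\log n$. The extra logarithm of isotonic regression is therefore forced by truthfulness.

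We also compare projection mechanisms at each individual ground truth. The error of the Isotonic Mechanism is at most $4\log(e^2n)$ times that of any truthful projection mechanism, and a coarse ranking can attain a ratio of order $\log n$. This disproves Su's conjecture that finer truthful information is more accurate at every noise level.

## 1. Introduction

Review scores at large machine learning conferences are noisy, and many authors submit several papers whose relative merits they know well. The Isotonic Mechanism (Su 2021, 2026) uses this knowledge. The conference observes
$$y_i=R_i+z_i,\qquad i=1,\dots,n,$$
where $R$ is the vector of true qualities and $z$ is noise. Before seeing $y$, the author reports a ranking $\pi$. The conference then outputs the Euclidean projection of $y$ onto the isotonic cone
$$S_\pi=\{r\in\mathbb R^n: r_{\pi(1)}\ge\dots\ge r_{\pi(n)}\}.$$

The main result of Su (2026) is that this mechanism is truthful and optimal. Truthfulness means that the correct ranking maximizes the expectation of any additive, nondecreasing, convex utility. Optimality refers to mechanisms that ask for a cell of a partition of $\mathbb R^n$ and project $y$ onto it. If such a mechanism is truthful, its cells are unions of isotonic cones, so a full ranking is the finest information it can obtain.

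This leaves two questions open, both raised by Su. Could a different estimator make better use of the ranking while keeping the author truthful? And does the finest partition actually give the smallest error?

### 1.1. Optimality over all estimators

There is a concrete reason to expect a better estimator. If $R$ has at most $k$ distinct values, isotonic regression has worst-case squared error of order $\sigma^2k\log(en/k)$. Gao, Han, and Zhang (2020) showed that the best monotone fit with $k$ pieces reduces this to $\sigma^2k\log\log(16n/k)$. Our main result is that no such improvement is compatible with the author's incentives.

**Theorem 1.1** (full statement in Theorem 1 and Corollary 1 in Section 2). *Fix $\delta>0$ and let $4\le k\le n^{1/2-\delta}$. Over ground truths with at most $k$ distinct values, the smallest worst-case risk of any truthful ranking mechanism is of order $\sigma^2k\log n$. The Isotonic Mechanism attains this order for all these $k$ simultaneously.*

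The competing mechanism may be randomized, may ignore the order constraint, and may know $k$ and $\sigma$. We also find the optimal rate when the qualities lie in a bounded interval.

### 1.2. Is finer information always better?

For nested cones containing $R$, Su (2026, Proposition 3) compares the projection risks as $\sigma\to0$ and $\sigma\to\infty$. He conjectures that the smaller cone is better at every noise level, and in particular that a full ranking is more accurate than a coarse one. Both conjectures fail, and we determine the order of the failure for truthful partitions.

**Theorem 1.2** (full statement in Theorems 2 and 3 in Section 3). *At every ground truth and noise level, the risk of the Isotonic Mechanism is at most $4\log(e^2n)$ times that of any truthful partition mechanism. The order $\log n$ cannot be improved, even against coarse rankings.*

### 1.3. Related work

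The closest optimality result after Su's is that of Yan, Su, and Fan (2025). They extend truthfulness to exponential families and show that the Isotonic Mechanism attains the minimax order $n^{1/3}$ over all bounded ground truths. Their lower bound is statistical and does not use incentives. By Gao et al. (2020), no argument of that kind can give Theorem 1.1. Other extensions concern overlapping authorship (Wu et al. 2023) and best paper awards (Wen et al. 2026).

The upper bounds we use come from the literature on isotonic regression (Zhang 2002, Chatterjee et al. 2015, Bellec 2018). Al-Ghattas (2026) showed that shrinking a compact convex constraint set can increase the risk of least squares. Our counterexample concerns the cones of truthful mechanisms, and its risk ratio is unbounded.

Several tools in the proofs are borrowed. Majorization is central to Su's proof of truthfulness, and we use it in the converse direction. Lemma 2 applies the second-moment method of Ingster and Suslina (2003) to a mixture over permutations. Han and Niles-Weed (2024) study uniform mixtures of this kind. Lemma 1 combines the dyadic decomposition used in private counting (Dwork et al. 2010) with the integration by parts behind the van Trees inequality (Gill and Levit 1995). Theorem 2 builds on the degrees-of-freedom approach of Meyer and Woodroofe (2000).

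### 1.4. Organization of the paper

Section 2 defines ranking mechanisms and states the main theorem. Section 3 compares partition mechanisms at a fixed ground truth. Section 4 gives two extensions, Section 5 proves the theorems, and Section 6 lists what remains open.

## 2. Truthful ranking mechanisms

A *ranking mechanism* $M$ is a measurable, possibly randomized rule that maps a ranking $\pi$ and scores $y$ to adjusted scores $M(\pi,y)\in\mathbb R^n$. We write IM for the Isotonic Mechanism. A ranking $\pi^\star$ is *correct* if $R\in S_{\pi^\star}$.

**Assumption 1** (Information). The author knows a correct ranking and reports before she sees $y$.

**Assumption 2** (Noise). The variables $z_1,\dots,z_n$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

Both assumptions are in force throughout.

**Definition 1.** A ranking mechanism is *truthful* if, for every $R$, every correct $\pi^\star$, every $\pi$, and every $t\in\mathbb R$,
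$$\mathbb E\sum_{i=1}^n\big(M_i(\pi^\star,y)-t\big)_+\ \ge\ \mathbb E\sum_{i=1}^n\big(M_i(\pi,y)-t\big)_+ .\tag{1}$$

*Remark 1.* Only Gaussian noise and the utilities $U(x)=(x-t)_+$ appear in (1). Our lower bound therefore also covers mechanisms that are truthful for all i.i.d. noise and all nondecreasing convex utilities. IM is one of these (Su 2026, Theorem 1). Every truthful partition mechanism in Su's sense is also covered: its cells are unions of isotonic cones (Su 2026, Corollary 2), so the cell to report is determined by the ranking.

*Remark 2.* If the expectations in (1) are always finite, they are continuous in $R$. It then makes no difference whether (1) is imposed at vectors with ties.

Define
$$\operatorname{Risk}(M,R)=\mathbb E\|M(\pi^\star,y)-R\|^2,$$
where $\pi^\star$ is uniform over the correct rankings. For $V\in(0,\infty]$, let $\Theta(k,V)$ be the set of vectors with at most $k$ distinct entries and with $\max_iR_i-\min_iR_i\le V$.

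**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $n\ge k\ge4$, and suppose that*
$$\Lambda:=\min\Big\{\frac n{k^2},\ \frac{nV^2}{k^3\sigma^2}\Big\}\ \ge\ (\log n)^C .$$
*Then every truthful ranking mechanism $M$ satisfies*
$$\sup_{R\in\Theta(k,V)}\operatorname{Risk}(M,R)\ \ge\ c\,\sigma^2k\log\Lambda .$$

The proof is in Section 5.1. For intuition, take $\sigma=1$. Near the end of a constant piece of $R$, isotonic regression underestimates about $\varepsilon^{-2}$ papers by about $\varepsilon$. Each dyadic value of $\varepsilon$ adds a constant to the risk, which produces the logarithm. We show that every accurate truthful mechanism makes comparable errors.

The reason is that an author who misranks at random can imitate any nearby ground truth that her own majorizes. Her truthful utility must therefore be nearly monotone under majorization. This forces the mechanism to give lower scores to about $\varepsilon^{-2}$ papers when that many papers are truly lower by $2\varepsilon$. So small a change cannot be detected reliably, and the mechanism must also lower scores when no change has occurred.

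### 2.1. Implications for the Isotonic Mechanism

Let $k(\theta)$ be the number of distinct entries of $\theta$. Bellec (2018, Theorem 3.2) proved that
$$\operatorname{Risk}(\mathrm{IM},R)\le\min_{\theta\in S_{\pi^\star}}\Big\{\|\theta-R\|^2+\sigma^2k(\theta)\log\frac{en}{k(\theta)}\Big\}.\tag{2}$$
For bounded qualities we use the following consequence of the method of Zhang (2002), proved in the Appendix.

**Proposition 1.** *For a universal constant $C'$ and all $R\in\Theta(k,V)$,*
$$\operatorname{Risk}(\mathrm{IM},R)\le C'\sigma^2\Big[\log(en)+k\log\Big(e+\frac{nV^2}{k^3\sigma^2}\Big)\Big].$$

Let $\mathcal R(k,V)$ be the infimum, over truthful ranking mechanisms, of the worst-case risk on $\Theta(k,V)$.

**Corollary 1.** *The following hold for large $n$, uniformly in $k$, and IM attains both rates.*

*(a) For fixed $\delta>0$ and $4\le k\le n^{1/2-\delta}$, we have $\mathcal R(k,\infty)\asymp\sigma^2k\log n$.*

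*(b) For fixed finite $V/\sigma$ and $4\le k\le n^{1/3}/(\log n)^C$, we have $\mathcal R(k,V)\asymp\sigma^2k\log(n/k^3)$.*

In (a), $\Lambda\ge n^{2\delta}$, and (2) gives the upper bound. In (b), $\Lambda\asymp n/k^3\ge(\log n)^{3C}$ and $\log n=O(k\log(n/k^3))$, so Proposition 1 matches Theorem 1.

Without constraint (1), the minimax rate in (a) is $\sigma^2k\log\log(16n/k)$ (Gao et al. 2020, Theorems 2.1 and 2.2). Truthfulness thus costs a factor of exact order $\log n/\log\log n$.

## 3. When does a coarser ranking do better?

For a closed set $S$, let $\widehat R^S$ be a point of $S$ nearest to $y$. By Remark 1, the next theorem covers every truthful partition mechanism.

**Theorem 2.** *Let $S$ be any nonempty union of isotonic cones, convex or not. For every $R$ and $\sigma$,*
$$\operatorname{Risk}(\mathrm{IM},R)\le4\log(e^2n)\;\mathbb E\|\widehat R^S-R\|^2 .$$

A *coarse ranking* divides the papers into ordered blocks of prescribed sizes. Its cone requires every entry in a block to be at least every entry in the next block. Projection onto the reported cone is truthful (Su 2026, Theorem 5).

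**Theorem 3.** *There is a universal $c>0$ such that the following holds for every $\sigma$ and infinitely many $n$. There are block sizes and a vector $R$ with distinct entries for which the cone $S$ of the correct coarse ranking satisfies*
$$\operatorname{Risk}(\mathrm{IM},R)\ge c\log n\;\mathbb E\|\widehat R^S-R\|^2 .$$

Since $R\in S_{\pi^\star}\subset S$, this refutes the conjectures at the ends of Sections 3.1 and 4 of Su (2026).

*Remark 3.* In the example, large blocks sit at the jumps of $R$ and prevent the fit from jumping elsewhere. The block sizes are tailored to $R$. Corollary 1 shows that, in its range, no truthful mechanism obtains such a gain uniformly over a class $\Theta(k,V)$.

## 4. Extensions

**Approximate truthfulness.** Theorem 1 remains valid if (1) may fail by an additive amount $\sigma\sqrt{n/k}\,\Lambda^{-1/8}$. The proof uses incentives only in Lemma 1(iii), whose error term absorbs this amount. For fixed $k$, $V$, and $\sigma$, the permitted gain from lying grows like $n^{3/8}$. The lower bound therefore does not depend on exact indifference at ties.

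**Numerical self-scores.** Theorem 1 also remains valid if the author additionally reports each $R_i$ rounded to a fixed grid of mesh larger than $V$. The proof uses incentives and risks only at ground truths in $[0,V]^n$. This cube can be translated into a single rounding cell, where the additional report is constant.

## 5. Proofs

By rescaling, we take $\sigma=1$. Write $\pi\circ a=(a_{\pi(1)},\dots,a_{\pi(n)})$. For nonincreasing vectors, $w\succeq w'$ means that $w$ majorizes $w'$: every initial partial sum of $w-w'$ is nonnegative, and the total is zero.

### 5.1. Proof of Theorem 1

**Removing labels.** Set $A(y)=\pi\circ M(\pi,\pi^{-1}\circ y)$, with $\pi$ uniformly random. Let $R$ be nonincreasing, let $\nu$ be a permutation, and put $\tau=\pi\nu^{-1}$. Up to relabeling, $A(\nu\circ R+z)$ is the output of $M$ under ground truth $\tau^{-1}\circ R$ and report $\pi$. The ranking $\tau$ is correct for this ground truth and is uniformly distributed. Averaging (1) gives
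$$\mathbb E\sum_i\big(A_i(R+z)-t\big)_+\ge\mathbb E\sum_i\big(A_i(\nu\circ R+z)-t\big)_+ .\tag{3}$$
Also, $\mathbb E\|A(R+z)-R\|^2$ is the average risk of $M$ over the rearrangements of $R$.

**Groups.** Set
$$m=\max\{1,\lfloor(k-1)/4\rfloor\},\quad N=\lfloor n/m\rfloor,\quad \ell=\lfloor N/4\rfloor,\quad\lambda=\Lambda^{1/26},\quad\Delta=\lambda^5/\sqrt\ell .$$
The notation $\tilde O(\cdot)$ hides a universal constant times a universal power of $\log n$, neither depending on $C$. By choosing $C$ large, we can make any $\tilde O(1/\lambda)$ quantity smaller than any prescribed constant. The definitions give
$$k/8\le m\le k/4,\qquad \ell\ge n/(2k),\qquad 4\ell\le N\le5\ell,\qquad \ell/m\ge\lambda^{26},\qquad 9m\Delta\le V.\tag{4}$$

Write the worst-case risk of $M$ on $\Theta(k,V)$ as $m\rho$. It suffices to show that $\rho$ is at least a constant multiple of $\log\lambda$. We may assume $\rho\le\log n$.

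A *profile* is a nonincreasing vector in $[0,9\Delta]^N$ with at most four distinct entries. Divide the first $mN$ coordinates into $m$ consecutive groups of size $N$. The ground truth in group $j$ will be a profile plus the offset $o_j=9\Delta(m-j)$. Any remaining coordinates form group $m+1$ and have value zero. There are none when $k=4$. The resulting vector $R$ is nonincreasing and lies in $\Theta(k,V)\cap[0,V]^n$.

Let $D_j$ be the sum of the errors $A_i-R_i$ over group $j$, and let $L_j$ be the sum of their squares.

**Isolating one group.** An *environment* is a random index $J\le m$ together with random profiles for the other groups. Given an environment, let $\mathbb E_w$ denote expectation when group $J$ has ground truth $o_J+w$. Let $\mathbb E_P$ denote the same expectation with $w\sim P$ drawn independently. Write $\widehat w$ for the output on group $J$ minus $o_J$, and define
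$$L=\|\widehat w-w\|^2,\qquad T=\sum_{j<J}D_j,\qquad\Phi(w,t)=\sum_{i=1}^N(w_i-t)_+,$$
$$H(w,t)=\mathbb E_w\big[T+\Phi(\widehat w,t)\big].$$
The term $T$ is needed because a mechanism can reward a report in one group by raising scores in higher groups. The next lemma controls this effect. Its proof is in Section 5.1.1.

**Lemma 1.** *Let $P_0,\dots,P_q$ be distributions on profiles, with $1\le q\le14\log_2n$. There is an environment with the following properties.*

*(i) $\mathbb E_{P_0}L\le2\rho$, and $\mathbb E_{P_s}L=\tilde O(1)$ for all $s$.*

*(ii) $|\mathbb E_{P_s}T-\mathbb E_{P_0}T|=\tilde O(\sqrt\ell)$ for all $s$.*

*(iii) Let $(w,w',t)$ be a random triple, independent of the environment, with $w\succeq w'$ and $t\in[3\Delta,5\Delta]$. If the laws of $w$ and $w'$ are among the $P_s$, then*
$$\mathbb EH(w,t)\ge\mathbb EH(w',t)-\tilde O(\sqrt\ell/\lambda^3).$$

*Proof of Theorem 1.*

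**Step 1: the profiles.** Let $w(p,a,b,x)$ consist of $\ell$ entries equal to $p$, then $x$ entries equal to $a$, then $N-\ell-x$ entries equal to $b$. Draw independently and uniformly
$$p\in[7\Delta,8\Delta],\qquad a\in[4\Delta,5\Delta],\qquad b\in[\Delta,2\Delta],\qquad x\in\{\ell+1,\dots,2\ell\}.$$
Let $P_0$ be the law of $w_0=w(p,a,b,x)$.

A *scale* is an integer power of two, $\varepsilon$, with $\lambda\le\varepsilon\sqrt\ell\le\lambda^2$. There are at least $\lfloor\log_2\lambda\rfloor$ and at most $\log_2n$ scales. For each scale, $d=1/(4\varepsilon^2)$ is a positive integer, and
$$\varepsilon/\Delta\le\lambda^{-3},\qquad d/\ell\le\lambda^{-2}.$$

Let $w_u$ be obtained from $w_0$ by lowering the last $d$ entries at level $a$ to $a-u$. We compare $w_{2\varepsilon}$ and $w_{4\varepsilon}$ with four profiles that have three levels each:

| $i$ | $w^{(i)}$ | relation | threshold $t$ | gap |
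|---|---|---|---|---|
| 1 | $w\big(p+\frac{2\varepsilon(x-d)}{\ell},\,a-2\varepsilon,\,b,\,x\big)$ | $w^{(1)}\succeq w_{2\varepsilon}$ | $a-3\varepsilon$ | $0$ |
| 2 | $w(p,\,a,\,b',\,x-d)$ | $w_{2\varepsilon}\succeq w^{(2)}$ | $a-\varepsilon$ | $0$ |
| 3 | $w\big(p-\frac{4\varepsilon d}{\ell},\,a,\,b,\,x\big)$ | $w_{4\varepsilon}\succeq w^{(3)}$ | $a-3\varepsilon$ | $\varepsilon d$ |
| 4 | $w\big(p,\,a,\,b-\frac{4\varepsilon d}{N-\ell-x},\,x\big)$ | $w^{(4)}\succeq w_{4\varepsilon}$ | $a-\varepsilon$ | $\varepsilon d$ |

Here
$$b'=b+\frac{d(a-2\varepsilon-b)}{N-\ell-x+d}.$$
The gap is $\Phi(\cdot,t)$ at the majorizing vector minus $\Phi(\cdot,t)$ at the majorized one. Each relation holds because the difference of the two vectors sums to zero and its positive entries precede its negative entries.

The law $Q_i$ of $w^{(i)}$ is close to $P_0$. For $i=1,3,4$, conditionally on $x$, the uniform levels are translated by at most $6\varepsilon$ in total. For $i=2$, conditionally on $(p,a,x)$, the level $b'$ is uniform on an interval of length at most $\Delta$. Its endpoints exceed those of $[\Delta,2\Delta]$ by between $0$ and $4\Delta d/\ell$. Replacing $x$ by $x-d$ costs a further $d/\ell$ in total variation. Hence
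$$\eta_i:=d_{\mathrm{TV}}(Q_i,P_0)\le6\varepsilon/\Delta+5d/\ell .$$
By the Jordan decomposition, $Q_i-P_0=\eta_i(Q_i^+-Q_i^-)$ for distributions $Q_i^\pm$ on profiles.

Apply Lemma 1 to $P_0$ together with, for every scale, the laws of $w_{2\varepsilon}$ and $w_{4\varepsilon}$ and the twelve laws $Q_i,Q_i^+,Q_i^-$. This fixes one environment for all scales.

**Step 2: four inequalities.** Fix a scale. Call a quantity *negligible* if it is $\tilde O(\varepsilon d/\lambda)$, and write $\gtrsim$ and $\lesssim$ for inequalities that hold up to a negligible additive term. Since $\varepsilon d=1/(4\varepsilon)$, each of
$$\sqrt\ell/\lambda^3,\qquad\sqrt\ell\,\varepsilon/\Delta,\qquad d/\sqrt\ell,\qquad\varepsilon/\Delta^2$$
is negligible. In particular, so is $\eta_i\sqrt\ell$.

Let $B=H-\Phi$, and set $\beta(u,v)=\mathbb EB(w_u,a-v)$. We have $|\Phi(\widehat w,t)-\Phi(w,t)|\le\sqrt{NL}$. Lemma 1(i) and (ii) therefore show that, for every law $P$ in the list and every $v$,
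$$\int B\big(w,\mathsf a(w)-v\big)\,dP(w)=\mathbb E_{P_0}T+\tilde O(\sqrt\ell),$$
where $\mathsf a(w)$ is entry number $\ell+1$ of $w$. Apply this to $Q_i^+$ and $Q_i^-$ and subtract. We obtain
$$\mathbb EB\big(w^{(i)},\mathsf a(w^{(i)})-v\big)=\beta(0,v)+\tilde O(\eta_i\sqrt\ell).$$

Lemma 1(iii), applied to the four rows of the table, now gives
$$\beta(0,\varepsilon)\gtrsim\beta(2\varepsilon,3\varepsilon),\qquad\beta(2\varepsilon,\varepsilon)\gtrsim\beta(0,\varepsilon),$$
$$\beta(4\varepsilon,3\varepsilon)+\varepsilon d\gtrsim\beta(0,3\varepsilon),\qquad\beta(0,\varepsilon)+\varepsilon d\gtrsim\beta(4\varepsilon,\varepsilon).$$
Put $\gamma(u)=\beta(u,\varepsilon)-\beta(u,3\varepsilon)$. Adding the two inequalities in each line yields
$$\gamma(2\varepsilon)\gtrsim0,\qquad\gamma(4\varepsilon)\lesssim\gamma(0)+2\varepsilon d.\tag{5}$$

**Step 3: counting lowered scores.** Define
$$\psi_\varepsilon(r)=\min\{(a-\varepsilon-r)_+,\,2\varepsilon\},\qquad F=\sum_{i\le\ell+x}\psi_\varepsilon(\widehat w_i)\ge0.$$
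Let $f_\varepsilon(u)$ be the expectation of $F$ under the random profile $w_u$. Since
$$(r-a+\varepsilon)_+-(r-a+3\varepsilon)_+=\psi_\varepsilon(r)-2\varepsilon,$$
the number $\gamma(u)$ is the expectation of $\sum_{i\le N}[\psi_\varepsilon(\widehat w_i)-\psi_\varepsilon((w_u)_i)]$.

A term with $i>\ell+x$ is nonzero only if $\widehat w_i>a-3\varepsilon\ge b+\Delta$. Such terms total at most $2\varepsilon L/\Delta^2$ in absolute value, which has negligible expectation. Thus, for $u\in\{0,2\varepsilon,4\varepsilon\}$ and up to a negligible term,
$$\gamma(u)=f_\varepsilon(u)-d\,\psi_\varepsilon(a-u).$$
The three values of $\psi_\varepsilon(a-u)$ are $0$, $\varepsilon$, and $2\varepsilon$. For large $C$, (5) therefore implies
$$f_\varepsilon(2\varepsilon)\ge\varepsilon d/2,\qquad f_\varepsilon(4\varepsilon)\le f_\varepsilon(0)+5\varepsilon d.\tag{6}$$

**Step 4: changing measure.** Condition on the environment and on $(p,a,b,x)$. Let $\varphi_u$ be the Gaussian density of $y$ under $w_u$. The means for $u=0,2\varepsilon,4\varepsilon$ are equally spaced on a line, with squared spacing $4\varepsilon^2d=1$. Therefore
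$$\varphi_{2\varepsilon}=e^{1/2}\sqrt{\varphi_0\,\varphi_{4\varepsilon}}.$$
The conditional law of $F$ given $y$ is the same in all three cases, because the same map $A$ is applied. By Cauchy–Schwarz, including the average over the conditioned variables,
$$f_\varepsilon(2\varepsilon)^2\le e\,f_\varepsilon(0)f_\varepsilon(4\varepsilon).$$
If $f_\varepsilon(0)\le\varepsilon d$, then (6) gives $f_\varepsilon(0)\ge\varepsilon d/(24e)$. In either case,
$$\varepsilon f_\varepsilon(0)\ge\frac1{96e}.\tag{7}$$

**Step 5: summing over scales.** The scales are powers of two, so
$$\sum_\varepsilon\varepsilon\,\psi_\varepsilon(r)\le\sum_{\varepsilon<a-r}2\varepsilon^2\le\tfrac83(a-r)_+^2 .$$
The first $\ell+x$ entries of $w_0$ are at least $a$. By (7) and Lemma 1(i),
$$\frac{\lfloor\log_2\lambda\rfloor}{96e}\le\sum_\varepsilon\varepsilon f_\varepsilon(0)\le\frac83\,\mathbb E_{P_0}L\le\frac{16}3\rho .$$
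Since $m\ge k/8$ and $\lambda=\Lambda^{1/26}$, the theorem follows. ∎

#### 5.1.1. Proof of Lemma 1

We first show that random misranking can imitate a majorized profile.

**Lemma 2.** *Let $w\succeq w'$ be nonincreasing vectors in $[0,W]^N$. There is a random permutation $\nu$ such that the law of $\nu\circ w+z$ has density $1+\xi$ with respect to $\mathcal N(w',I)$, where, under $\mathcal N(w',I)$,*
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le e^{NW^4/2}-1.$$

*Proof.* By the Hardy–Littlewood–Pólya lemma (Marshall and Olkin 1979, Section 2.B), we can write $w'=G_r\cdots G_1w$ with $r\le N-1$, where each $G_s$ is a convex combination of the identity and one transposition matrix. Choose independent random matrices $\Pi_s$, each equal to the identity or that transposition, with $\mathbb E\Pi_s=G_s$. Put $X=\nu\circ w=\Pi_r\cdots\Pi_1w$.

Fix $v$ with $\|v\|_\infty\le W$. The sequence
$$\langle v,\ G_r\cdots G_{s+1}\Pi_s\cdots\Pi_1w\rangle,\qquad s=0,\dots,r,$$
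is a martingale from $\langle v,w'\rangle$ to $\langle v,X\rangle$. Doubly stochastic matrices do not increase $\|\cdot\|_\infty$, and a transposition changes a vector in $[0,W]^N$ by at most $2W$ in $\ell_1$. Each increment thus has conditional range at most $2W^2$. Hoeffding's lemma gives
$$\mathbb E\exp\langle v,X-w'\rangle\le e^{NW^4/2}.$$

For an independent copy $X'$ of $X$, Gaussian integration gives
$$\mathbb E(1+\xi)^2=\mathbb E\exp\langle X'-w',X-w'\rangle.$$
Condition on $X'$ and take $v=X'-w'$. ∎

*Proof of Lemma 1.* Let $K=\lceil\log_2m\rceil+1$, and consider the dyadic subintervals $I$ of $\{1,\dots,2^{K-1}\}$. Each index lies in exactly $K$ of them, and each suffix is a disjoint union of at most $K$ of them.

Put $h=1/(4qK)$. For each $I$ and $1\le s\le q$, draw $\theta_{Is}$ independently from the density $g(\theta)\propto(\theta-h)^2(2h-\theta)^2$ on $[h,2h]$. This density vanishes at the endpoints, and its score $g'/g$ has mean zero and variance $40/h^2$. Set
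$$\alpha_{js}=\sum_{I\ni j}\theta_{Is}\in\Big[\frac1{4q},\frac1{2q}\Big],\qquad\alpha_{j0}=1-\sum_{s=1}^q\alpha_{js}\ge\frac12 .$$
Given $\theta$, each group $j\le m$ independently receives a label $s_j$ with probabilities $(\alpha_{js})_{s=0}^q$, and then a profile drawn from $P_{s_j}$. The environment consists of an independent uniform $J$ and the profiles of the groups other than $J$.

Write $\bar{\mathbb E}$ and $\|\cdot\|_{L^2}$ for expectation and norm when all groups are drawn in this way. Then $\sum_{j\le m+1}\bar{\mathbb E}L_j\le m\rho$. Since $D_j^2\le NL_j$ for $j\le m$,
$$\frac1m\sum_{j\le m}\|D_j\|_{L^2}\le\sqrt{N\rho}.\tag{8}$$
For nonnegative or integrable functions $Z_1,\dots,Z_m$ of the ground truth and output,
$$\mathbb E_{P_s}Z_J=\frac1m\sum_{j\le m}\bar{\mathbb E}\Big[\frac{\mathbf 1\{s_j=s\}}{\alpha_{js}}Z_j\Big].\tag{9}$$

*Part (i).* Take $Z_j=L_j$ in (9). This gives the bound $2\rho$ for $s=0$ and the bound $4q\rho$ for all $s$.

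*Part (ii).* Fix $s\ge1$. The function $\phi_i=\bar{\mathbb E}[D_i\mid\theta]$ is a polynomial in the weights $\alpha_{j1},\dots,\alpha_{jq}$, $j\le m$. Its derivative in $\alpha_{js}$ is the change in the conditional mean of $D_i$ when the label of group $j$ changes from $0$ to $s$. Hence
$$\mathbb E_{P_s}T-\mathbb E_{P_0}T=\frac1m\sum_{i\le m}\bar{\mathbb E}\sum_{i<j\le m}\frac{\partial\phi_i}{\partial\alpha_{js}}.$$
By the chain rule, the inner sum equals $\sum_I\partial\phi_i/\partial\theta_{Is}$, where $I$ runs over the dyadic decomposition of the suffix starting at $i+1$. Integration by parts shows that its expectation is
$$-\bar{\mathbb E}\Big[\phi_i\sum_I\frac{g'}{g}(\theta_{Is})\Big].$$
This has absolute value at most $\|D_i\|_{L^2}\sqrt{40K}/h$. Now (8) proves (ii).

*Part (iii).* At threshold $o_J+t$, the total utility decomposes as
$$\sum_{i=1}^n(A_i-o_J-t)_+=\kappa+T+\Phi(\widehat w,t)+Y .$$
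Here $\kappa$ is the sum of $R_i-o_J-t$ over the groups before $J$, and it depends only on $t$ and the environment. The term $Y$ is the sum of $(o_J+t-A_i)_+$ over those groups plus the sum of $(A_i-o_J-t)_+$ over the groups after $J$.

Every true score in a group $j\ne J$ is at distance at least $3\Delta|j-J|$ from the threshold. Using $(r-\delta)_+\le r^2/(4\delta)$ for $\delta>0$, we get
$$0\le Y\le\sum_{j\ne J}\frac{L_j}{12\Delta|j-J|}.$$
By (9), $\mathbb E_{P_s}Y=\tilde O(1/\Delta)=\tilde O(\sqrt\ell/\lambda^5)$ for every $s$.

Condition on the environment and on $(w,w',t)$. Apply (3) with the random permutation of Lemma 2 acting on group $J$. Cancel $\kappa$, discard $Y\ge0$ on the right side, and average. This gives
$$\mathbb EH(w,t)+\tilde O(\sqrt\ell/\lambda^5)\ \ge\ \mathbb EH(w',t)+\mathbb E'\big[\xi\,\big(T+\Phi(\widehat w,t)\big)\big],\tag{10}$$
where $\mathbb E'$ averages over the triple and runs $A$ with profile $w'$. The variable $\xi$ depends only on $(w,w')$ and the noise in group $J$. Given the triple, it has mean zero and variance at most
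$$\chi^2:=e^{N(9\Delta)^4/2}-1=O(\lambda^{20}/\ell),$$
by (4).

We bound the two parts of the last term in (10). Subtracting $\Phi(w',t)$ and using (i),
$$|\mathbb E'\xi\,\Phi(\widehat w,t)|\le\chi\sqrt{N\,\mathbb E'L}=\tilde O(\lambda^{10}).$$

For the other part, let $P_s$ be the law of $w'$. Under $\bar{\mathbb E}$, generate the profile of each group with label $s$ as the second component of an independent copy of $(w,w')$. For such a group $j$, let $\xi_j$ be its copy of $\xi$ divided by $\alpha_{js}$. For other labels put $\xi_j=0$. Given $\theta$, the $\xi_j$ are independent and centered, with variances at most $4q\chi^2$. Reweighting as in (9), and then using (8),
$$|\mathbb E'\xi T|=\frac1m\Big|\sum_{i\le m}\bar{\mathbb E}\Big[D_i\sum_{i<j\le m}\xi_j\Big]\Big|\le\sqrt{N\rho}\,\sqrt{4qm}\,\chi=\tilde O(\lambda^{10}\sqrt m).$$
Finally, (4) gives $\lambda^{10}\sqrt m\le\sqrt\ell/\lambda^3$. Substituting into (10) proves (iii). ∎

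### 5.2. Proof of Theorem 2

Write $\widehat R=\widehat R^S$ and $\varrho=\mathbb E\|\widehat R-R\|^2$.

**Local form of the projection.** For a partition $\mathcal P$ of $\{1,\dots,n\}$, let $G_{\mathcal P}$ be the orthogonal projection that averages within its blocks. A nearest point in $S$ is an isotonic regression for some ranking, so it has the form $G_{\mathcal P}y$. Among the vectors of this form in $S$, it has the largest norm.

For almost every $y$, distinct nonempty subsets have distinct averages, and distinct partitions give distinct norms. Near such a point, the optimal $\mathcal P$ is constant. Thus, almost everywhere, $\widehat R=Gy$ for a block-averaging projection $G=G(y)$ that is also the derivative of $\widehat R$. In particular, $\widehat R$ and $y$ have the same mean, so $\varrho\ge1$.

Nearest-point maps are monotone, so $s\mapsto\langle v,\widehat R(y+sv)\rangle$ is nondecreasing for every unit vector $v$. It has at most linear growth. In Gaussian integration by parts, the singular part of its derivative contributes a nonnegative term. Therefore
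$$\mathbb E\big[\langle v,z\rangle\langle v,\widehat R-R\rangle\big]\ge\mathbb E\langle v,Gv\rangle .\tag{11}$$

**Test directions.** Start with $t_0=\min_iR_i$. While $\|(R-t_{j-1})_+\|\ge1$, choose $t_j>t_{j-1}$ so that the tent function
$$\phi_j(r)=\big(\min\{r-t_{j-1},\,t_j-r\}\big)_+$$
satisfies $\|\phi_j(R)\|=1$, with $\phi_j$ applied coordinatewise. This is possible by continuity. Each interval $(t_{j-1},t_j)$ contains an entry of $R$, so the process stops after some $p\ge0$ steps. The vectors $v_j=\phi_j(R)$ have disjoint supports and are orthonormal.

Since $\phi_j(\widehat R)$ lies in the range of $G$, and $\sum_j|\phi_j'|\le1$ almost everywhere,
$$\sum_{j\le p}\big(1-\langle v_j,Gv_j\rangle\big)=\sum_{j\le p}\|(I-G)v_j\|^2\le\sum_{j\le p}\|\phi_j(R)-\phi_j(\widehat R)\|^2\le\|R-\widehat R\|^2 .$$
Sum (11) over the $v_j$ and apply Cauchy–Schwarz. This gives $p-\varrho\le\sqrt{p\varrho}$, which implies $p\le3\varrho$.

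**Approximation.** Round each $R_i$ to the nearest of $t_0,\dots,t_p$, breaking ties downward. The result $\theta$ lies in $S_{\pi^\star}$, has at most $p+1$ values, and satisfies $\|\theta-R\|^2\le p+1$. By (2),
$$\operatorname{Risk}(\mathrm{IM},R)\le(p+1)\log(e^2n)\le4\varrho\log(e^2n).\qquad∎$$

### 5.3. Proof of Theorem 3

For a large integer $h$, set $\ell=h^{10}$, $K=h^6$, and $\eta=h^{-3}$. Arrange the indices in consecutive intervals
$$B_0,C_1,B_1,\dots,C_K,B_K,\qquad|B_j|=K,\quad|C_j|=\ell .$$
Then $n\le2h^{16}$. Let $R=-j\eta$ on $C_j$ and $R=-(j+\frac12)\eta$ on $B_j$. In the coarse ranking, each $B_j$ is one block, and each index in a $C_j$ is a block by itself. Let $S$ be its cone.

The risks of projection onto $S$ and onto $S_{\mathrm{id}}$ are continuous in $R$. It therefore suffices to treat this $R$, since a small strictly decreasing perturbation removes the ties.

**The coarse ranking has risk at most $9K$.** Let $r_j$ be the unique zero of
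$$g_j(r)=\sum_{i\in C_j}(y_i-r)-\sum_{i\in B_{j-1}}(r-y_i)_++\sum_{i\in B_j}(y_i-r)_+ .$$
By symmetry of the noise, $g_j(-j\eta)$ has mean zero. Its variance is at most $\ell+2K\le3\ell$, and it is a $\sqrt{3\ell}$-Lipschitz function of $z$. Since $g_j$ has slope at most $-\ell$,
$$|r_j+j\eta|\le|g_j(-j\eta)|/\ell,\qquad\mathbb E(r_j+j\eta)^2\le3/\ell .\tag{12}$$

Let $\mathcal E$ be the event that the following hold for every $1\le j\le K$:

- $|g_j(-j\eta)|\le K/20$;
- every initial partial sum of $z$ on $C_j$ is at most $K/20$;
- $\sum_{i\in B_{j-1}}(-\eta-z_i)_+\ge K/5$.

We have $K^2/\ell=h^2$ and $\mathbb E(-\eta-z_i)_+>0.3$. Gaussian concentration and a union bound give $\mathbb P(\mathcal E^c)=O(ne^{-c_1h^2})$ for a universal $c_1>0$.

On $\mathcal E$, we have $|r_j+j\eta|\le K/(20\ell)<\eta/2$, so $r_1>\dots>r_K$. Put $r_0=\infty$ and $r_{K+1}=-\infty$. We claim that $\widehat R^S$ equals $r_j$ on $C_j$, and equals $y_i$ clipped to $[r_{j+1},r_j]$ on $B_j$.

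To verify this, sort $y$ in descending order within each $B_j$. The projection onto $S$ is then ordinary isotonic regression (Su 2026, Lemma 11). Our candidate is nonincreasing. By the optimality conditions for isotonic regression, it suffices that on each constant piece the residuals have nonpositive partial sums and total zero.

Unclipped entries have zero residual. The piece at level $r_j$ has three parts, in this order:

1. The entries of $B_{j-1}$ below $r_j$ have negative residuals, with total at most $-K/5$.
2. Any initial part of $C_j$ adds at most $K/20+\ell|r_j+j\eta|\le K/10$.
3. The entries of $B_j$ above $r_j$ have positive residuals and bring the total to $g_j(r_j)=0$.

This proves the claim.

On $\mathcal E$, the intervals $C_j$ contribute at most $3K$ to the risk, by (12). Each interior $B_j$ contributes at most $K\eta^2=1$. On $B_0$ and $B_K$ the error is at most $\max\{|z_i|,\eta\}$, for a total contribution of at most $4K$. Off $\mathcal E$, the bound $\|\widehat R^S-R\|\le\|z\|$ and Cauchy–Schwarz give a contribution of $o(1)$. The risk is thus at most $9K$.

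**The full ranking has risk at least a constant times $K\log n$.** Let $i$ be the $p$th index of some $C_j$, with $16h^6\le p\le\ell/2$. Put $\mu=p^{-1/2}\le\eta/4$. Entries of $R$ before $C_j$ exceed $R_i+\mu$ by at least $\mu$. Hence, for $1\le q\le i$,
$$\sum_{l=i-q+1}^{i+p}(R_l-R_i-\mu)\ge q\mu-3\sqrt p .$$
Consider the two independent events
$$\sum_{l=i-q+1}^{i}z_l\ge-q\mu-\sqrt p\ \ \text{for all }q\le i,\qquad\quad\sum_{l=i+1}^{i+p}z_l\ge4\sqrt p .$$
The first has probability at least $1-e^{-2}$, by the maximal inequality for the exponential martingale. The second has a fixed positive probability.

On their intersection, every average of $y$ over $[u,i+p]$ with $u\le i$ is at least $R_i+\mu$. The classical formula for isotonic regression,
$$\widehat R_i=\max_{v\ge i}\min_{u\le i}\bar y_{[u,v]}=\min_{u\le i}\max_{v\ge i}\bar y_{[u,v]},\tag{13}$$
then gives $\widehat R_i\ge R_i+\mu$. Thus $\mathbb E(\widehat R_i-R_i)^2\ge c_2/p$ for a universal $c_2>0$. Summing over $p$ and $j$ gives a constant multiple of $K\log h$, and $\log h\asymp\log n$. ∎

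## 6. Discussion

Among truthful ranking mechanisms, no choice of estimator improves the worst-case rate of the Isotonic Mechanism on the classes in Corollary 1. These are statements about rates. The constants in Theorem 1 are far too weak to guide a choice for an author with a few submissions, and the optimal leading constant is unknown.

Theorem 1 does not cover $k=2,3$, because our comparisons use four levels. It also stops near $k=\sqrt n$, because of the factor $\sqrt m$ in the proof of Lemma 1(iii). We do not know whether a mechanism can exploit many groups to beat the logarithm beyond that point.

Finally, Step 4 uses the fact that three nearby ground truths lead to the same report. This holds for rankings, but not for exact numerical reports of $R$. Whether the order $k\log n$ remains necessary for such reports is open.

## References

Al-Ghattas O (2026) Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

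Bellec PC (2018) Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46(2):745–780.

Chatterjee S, Guntuboyina A, Sen B (2015) On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* 43(4):1774–1800.

Dwork C, Naor M, Pitassi T, Rothblum GN (2010) Differential privacy under continual observation. *Proc. STOC*, 715–724.

Gao C, Han F, Zhang CH (2020) On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48(2):629–654. Numbering follows arXiv:1705.06386.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Han Y, Niles-Weed J (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer).

Marshall AW, Olkin I (1979) *Inequalities: Theory of Majorization and Its Applications* (Academic Press).

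Meyer M, Woodroofe M (2000) On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28(4):1083–1104.

Su WJ (2021) You are the best reviewer of your own papers: An owner-assisted scoring mechanism. *Adv. Neural Inform. Processing Systems* 34.

Su WJ (2026) You are the best reviewer of your own papers: The Isotonic Mechanism. *Oper. Res.* 74(2):804–824. Numbering follows the revised arXiv:2206.08149.

Wen GG, Su B, Collina N, Deng Z, Su WJ (2026) Recommending best paper awards for ML/AI conferences via the Isotonic Mechanism. arXiv:2601.15249.

Wu J, Xu H, Guo Y, Su WJ (2023) An isotonic mechanism for overlapping ownership. arXiv:2306.11154.

Yan Y, Su WJ, Fan J (2025) Isotonic mechanism for exponential family estimation in machine learning peer review. *J. Roy. Statist. Soc. Ser. B*, doi:10.1093/jrsssb/qkaf025.

Zhang CH (2002) Risk bounds in isotonic regression. *Ann. Statist.* 30(2):528–555.

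## Appendix

*Proof of Proposition 1.* Take $\sigma=1$ and $R$ nonincreasing. Call an index $i$ *$q$-good* if $i\ge q$ and $R_{i-q+1}-R_i\le q^{-1/2}$. For such an index, (13) gives
$$\widehat R_i-R_i\le q^{-1/2}+\max_{v\ge i}\bar z_{[i-q+1,v]} .$$
The averages form a reverse martingale, so Doob's inequality gives $\mathbb E(\widehat R_i-R_i)_+^2\le9/q$.

An index that is not $q$-good is among the first $q$ indices of its constant piece. Also, $\sum_{i\ge q}(R_{i-q+1}-R_i)\le qV$. The number of indices that are not $q$-good is therefore at most
$$\min\{n,\ kq,\ q+Vq^{3/2}\}.$$

Every index is $1$-good. Assign each index to the smallest power of two $q\le2n$ for which it is not $q$-good. It is then $(q/2)$-good and contributes at most $18/q$. Treating negative errors symmetrically,
$$\operatorname{Risk}(\mathrm{IM},R)\le36\sum_{q=2^s\le2n,\ s\ge1}\Big(1+\min\{n/q,\ k,\ V\sqrt q\}\Big).$$
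The ones sum to $O(\log(en))$. The minima with $q\le k^2/V^2$ or $q\ge n/k$ sum to $O(k)$, by comparison with geometric series. There are $O(\log(e+nV^2/k^3))$ remaining values of $q$, and each minimum is at most $k$. ∎
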